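\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usetikzlibrary{positioning}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\nm}{\mathfrak{n}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\AF}{\mathsf{AF}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Conc}{\mathsf{Conc}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\IMP}{\mathsf{IMPLY}}
\newcommand{\res}{{\upharpoonright}}
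\newcommand{\lex}{\preccurlyeq}
\newcommand{\aspic}{ASPIC$^{+}$}

\title{A Short Proof of the Expressivity Hierarchy for \aspic{} Frameworks
with Uncertain Rules and Premises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An argumentation framework with uncertain components describes a set of
possible defeat graphs, its completions. Proietti and Yuste-Ginel compared
formalisms by the sets of completions they can describe. They showed that
uncertain \aspic{} rules are strictly more expressive than uncertain premises,
and that both lie strictly between argument-incomplete abstract frameworks and
their extension with implicative dependencies. We give a short, self-contained
proof of this hierarchy, for finite and infinite frameworks and arbitrary
preferences. The hardest step, simulating premises by rules, originally took two
translations and several structural inductions. We use a single translation,
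with one rule for each argument, whose verification needs no induction. The
translated framework may carry any preference relation, so this step also holds
under the last-link and weakest-link orderings. As in the original statement, no
bound is placed on the size of the translated framework.
\end{abstract}

%======================================================================
\section{Introduction}\label{sec:intro}
%======================================================================

A participant in a debate seldom knows exactly which premises the others grant
or which inferences they are prepared to draw. Which arguments are available is
then uncertain too. Formal argumentation can describe this situation at two
levels. An abstract model \citep{dung1995} keeps only a graph of arguments and
defeats, and may mark some nodes as uncertain. A structured model such as
\aspic{} \citep{modgil2013} builds the graph from premises and rules, and may
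mark some of these as uncertain. In both cases, each way of resolving the
uncertainty yields a graph, called a \emph{completion}.

How do the two levels compare? \citet{pyg2026} call one formalism at least as
expressive as another when it can reproduce each of the other's sets of
completions, up to a single renaming of the arguments. Their main result is the
strict hierarchy
\begin{equation}\label{eq:chain}
\text{arg-IAFs}\prec\text{prem-ISAFs}\prec\text{rul-ISAFs}\prec
\text{imp-arg-IAFs}\prec\text{dep-arg-IAFs}.
\end{equation}
Here prem-ISAFs and rul-ISAFs are \aspic{} frameworks with uncertain premises
and uncertain rules. The other three classes are abstract frameworks with
uncertain arguments and, respectively, no dependencies, implicative dependencies
and general dependencies. Most of the effort in their proof goes into showing
that rules can simulate premises.

Our aim is a simpler proof of \eqref{eq:chain}. It rests on the observation that
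a simulation need not preserve the internal structure of arguments. Completions
record only who defeats whom and which uncertain premises each argument needs.
We therefore give every argument its own atom and its own rule. The body of the
rule lists the uncertain premises needed, and the contrariness function copies
the defeat graph. All arguments of the new framework are at most two steps deep,
so the translation can be checked by inspection. We also prove that premises
cannot simulate rules by counting completions.

We prove all of \eqref{eq:chain}, with no finiteness assumption and no condition
on preferences. In addition, the comparison between premises and rules turns out
to remain valid when preferences must come from the last-link or weakest-link
principle, which the original construction does not cover. Our translation can
be much larger than its input; the notion of expressivity in \eqref{eq:chain}
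does not take size into account.

Section~\ref{sec:art} discusses earlier work and says which ingredients we take
from it. Section~\ref{sec:abstract} defines the abstract formalisms and relative
expressivity. Section~\ref{sec:aspic} introduces the structured formalisms and
proves the hierarchy; the new translation is Theorem~\ref{thm:main}.
Section~\ref{sec:conclusion} concludes.

%======================================================================
\section{State of the Art and Contribution}\label{sec:art}
%======================================================================

On the abstract side, argument-incomplete frameworks are due to
\citet{baumeister2015}, and dependencies were added by \citet{fazzinga2021}. On
the structured side, uncertain rules were suggested by \citet{baumeister2021}
and formalised by \citet{ygp2023}, while uncertain premises were studied, for a
fragment of \aspic{}, by \citet{odekerken2025}. The closest work to ours is that
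of \citet{pyg2026}, henceforth PYG, to whom the hierarchy \eqref{eq:chain} is
due. A sequel \citep{yg2026} treats uncertain preferences. We know of no other
proof of \eqref{eq:chain}.

PYG simulate an uncertain premise $\varphi$ by an uncertain rule with empty body
and head $\varphi$. This breaks down if the framework already has such a rule,
because two arguments are then merged. They therefore first duplicate the
language to obtain a \emph{tidy} framework, where no such clash occurs (their
Lemma~5). This step is verified by inductions showing that a map on arguments is
well defined, injective and surjective, and by a case analysis of the kinds of
defeat in both directions.\footnote{As printed, this step adds only the fully
renamed copy of each rule. With premises $q,s$ and rules $\ang{\varnothing,q}$,
$\ang{\varnothing,s}$, $\ang{\{q,s\},t}$, it produces the bodies $\{q,s\}$ and
$\{q',s'\}$, whereas mixed bodies such as $\{q,s'\}$ are needed as well. Our
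proof does not depend on this step.} A second translation, whose verification
along the same lines is sketched, then replaces premises by rules (their
Theorem~10). For the converse, they use a lemma characterising the dependencies
that uncertain premises induce (their Lemma~4 and Theorems~8 and~9).

Our contribution is to replace these two arguments by Theorems~\ref{thm:main}
and~\ref{thm:count}. We keep two ideas of PYG: rules with empty bodies stand in
for uncertain premises, and a graph is encoded in a contrariness function. They
use the second idea on abstract frameworks (their Theorems~1 and~5); we apply it
to the graph generated by a structured one. For the other links of
\eqref{eq:chain} we use their constructions and witnesses, or small variants of
them, and give complete proofs from one elementary lemma. No result of PYG is
assumed.

Related devices occur elsewhere. \citet{antoniou2001} use fresh atoms to
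eliminate priorities in defeasible logic, and \citet{rapberger2023} work with
assumption-based frameworks whose rule bodies contain only assumptions. That an
argument inherits the defeaters of its subarguments is a standard feature of
\aspic{}; see \citet{liao2026} for an abstract treatment.

%======================================================================
\section{Qualitative Uncertainty at the Abstract Level}\label{sec:abstract}
%======================================================================

\begin{definition}[\citealp{dung1995}]
An \textbf{abstract argumentation framework} (AF) is a directed graph
$G=\ang{\A,\D}$. Its \textbf{domain} $\A$ consists of arguments, and
$\ang{y,x}\in\D$ is read as ``$y$ defeats $x$''. For $B\subseteq\A$ we write
$G\res B=\ang{B,\D\cap(B\times B)}$.\footnote{PYG draw abstract arguments from a
fixed countable set of names. We allow any set. Nothing is lost, since all our
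constructions keep countable languages and domains countable.}
\end{definition}

\subsection{Uncertain Arguments and Dependencies}

The three abstract classes in \eqref{eq:chain} can be defined together.

\begin{definition}[After \citealp{baumeister2015,fazzinga2021}]
A \textbf{dep-arg-IAF} is a tuple $\ang{\A^F,\A^?,\D,\Delta}$, where $\A^F$
(fixed arguments) and $\A^?$ (uncertain arguments) are disjoint, $\D$ is a
binary relation on $\A=\A^F\cup\A^?$, and $\Delta$ is a set of
\textbf{dependencies}. These have one of the following forms, with $\Gamma$ and
$\Theta$ non-empty, possibly infinite subsets of $\A^?$:
\begin{itemize}
\item $\IMP^\vee(\Gamma,\Theta)$, satisfied by $B\subseteq\A$ iff
      $\Gamma\subseteq B$ implies $\Theta\cap B\neq\varnothing$;
\item $\mathsf{OR}(\Gamma)$, satisfied by $B$ iff $\Gamma\cap B\neq\varnothing$;
\item $\mathsf{NAND}(\Gamma)$, satisfied by $B$ iff $\Gamma\not\subseteq B$.
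\end{itemize}
The \textbf{completions} are the AFs $\ang{\A,\D}\res B$ such that
$\A^F\subseteq B\subseteq\A$ and $B$ satisfies all of $\Delta$. The framework is
an \textbf{arg-IAF} if $\Delta=\varnothing$. It is an \textbf{imp-arg-IAF} if
every dependency has the form $\IMP^\vee(\Gamma,\{x\})$, abbreviated
$\IMP(\Gamma,x)$.
\end{definition}

\subsection{Relative Expressivity}

For a framework $I$ of any kind, $\com(I)$ denotes its set of completions.

\begin{definition}[\citealp{pyg2026}]
Two sets $S,S'$ of AFs are \textbf{equivalent} if some bijection $i$ from the
union of the domains in $S$ to the union of the domains in $S'$ satisfies
\[
S'=\{\ang{i[\A],i[\D]}\mid\ang{\A,\D}\in S\},
\]
where $i$ acts on pairs coordinatewise. Frameworks $I,J$ are equivalent if
$\com(I)$ and $\com(J)$ are. For classes $\mathcal X,\mathcal Y$ of frameworks,
$\mathcal X\lex\mathcal Y$ means that each member of $\mathcal X$ is equivalent
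to a member of $\mathcal Y$. We write $\mathcal X\prec\mathcal Y$ if moreover
$\mathcal Y\not\lex\mathcal X$.
\end{definition}

The relation $\lex$ is transitive, and equivalent frameworks have equally many
completions. The last link of \eqref{eq:chain} can be settled at once, with the
witness from Fact~3 of PYG.

\begin{fact}\label{fact:dep}
$\text{imp-arg-IAFs}\prec\text{dep-arg-IAFs}$.
\end{fact}

\begin{proof}
The first class is contained in the second. Every imp-arg-IAF has a completion
containing all its arguments, since $\A^F\cup\A^?$ satisfies every implicative
dependency. In
$\ang{\varnothing,\{a,b\},\varnothing,\{\mathsf{NAND}(\{a,b\})\}}$, each of $a$
and $b$ occurs in some completion, but no completion contains both.
\end{proof}

%======================================================================
\section{Uncertain Components in \aspic{}}\label{sec:aspic}
%======================================================================

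We first recall the structured formalisms and isolate the two properties of them
that we need. We then treat rules, premises, and the comparison between the two.

\subsection{\aspic{} in Brief}

\begin{definition}[After \citealp{modgil2013}]
A \textbf{structured argumentation framework} (SAF) is a tuple
$\ang{\Lang,\overline{\,\cdot\,},\R,\nm,\K,\leq}$ consisting of:
\begin{itemize}
\item a language $\Lang$ and a contrariness function
      $\overline{\,\cdot\,}:\Lang\to\wp(\Lang)$ such that each $\varphi$ has a
      contradictory, i.e.\ some $\psi$ with $\psi\in\overline\varphi$ and
      $\varphi\in\overline\psi$;
\item a set $\R$ of rules $\ang{\Phi,\varphi}$, with finite body
      $\Phi\subseteq\Lang$ and head $\varphi\in\Lang$, partitioned into strict
      rules $\R_s$ and defeasible rules $\R_d$;
\item a partial naming function $\nm:\R_d\to\Lang$;
\item a set $\K\subseteq\Lang$ of premises, partitioned into axioms $\K_n$ and
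      ordinary premises $\K_p$;
\item a binary preference relation $\leq$ on the arguments defined next. We
      write $Y<Z$ if $Y\leq Z$ and $Z\not\leq Y$.
\end{itemize}
The \textbf{arguments} are the finite expressions generated as follows.
\begin{itemize}
\item For $\varphi\in\K$, $X=[\varphi]$ is an argument, with
      $\Conc(X)=\Top(X)=\varphi$ and $\Sub(X)=\{X\}$.
\item Let $r=\ang{\Phi,\varphi}\in\R$, and let $S$ be a set consisting of one
      argument with conclusion $\psi$ for each $\psi\in\Phi$. Then
      $X=[S\twoheadrightarrow\varphi]$ (for $r\in\R_s$) or
      $X=[S\Rightarrow\varphi]$ (for $r\in\R_d$) is an argument, with
      $\Conc(X)=\varphi$, $\Top(X)=r$ and
      $\Sub(X)=\{X\}\cup\bigcup_{Z\in S}\Sub(Z)$.
\end{itemize}
\end{definition}

\begin{remark}[On the identity of arguments]
PYG display $S$ as a list but treat it as a set, both in their examples and in
the proof of their Lemma~5. We do the same. Our theorems and proofs hold
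verbatim if the finite set $S$ may contain several arguments for one formula of
$\Phi$.
\end{remark}

The next definition is the usual one, arranged according to the subargument
being attacked. Clause (D1) is undercutting. Clause (D2) covers undermining and
rebutting, including their preference-independent ``contrary'' versions.

\begin{definition}[After \citealp{modgil2013}]\label{def:defeat}
An argument $Y$ \textbf{directly defeats} $Z$ if one of the following holds:
\begin{itemize}
\item[(D1)] $\Top(Z)$ is a named defeasible rule and
      $\Conc(Y)\in\overline{\nm(\Top(Z))}$;
\item[(D2)] $\Top(Z)\in\K_p\cup\R_d$, $\Conc(Y)\in\overline{\Conc(Z)}$, and
      either $\Conc(Z)\notin\overline{\Conc(Y)}$ or $Y\not<Z$.
\end{itemize}
We say that $Y$ \textbf{defeats} $X$ if it directly defeats some $Z\in\Sub(X)$.
The arguments and defeats of a SAF $I$ form its \textbf{associated AF},
$\AF(I)$.
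\end{definition}

The two kinds of uncertainty also admit a joint definition.

\begin{definition}[After \citealp{ygp2023,odekerken2025,pyg2026}]
An \textbf{incomplete SAF} (ISAF) is a SAF $I$ with a distinguished set $U$ of
\textbf{uncertain components}, where either $U\subseteq\R$ (a
\textbf{rul-ISAF}) or $U\subseteq\K$ (a \textbf{prem-ISAF}). For $V\subseteq U$,
let $I_V$ be the SAF obtained by deleting the components in $U\setminus V$ and
restricting $\nm$ and $\leq$ to the remaining rules and arguments. Then
$\com(I)=\{\AF(I_V)\mid V\subseteq U\}$.
\end{definition}

Given an ISAF $I$, we write $\AF(I)=\ang{\A,\D}$ for its largest completion
$\AF(I_U)$. For $X\in\A$ and $V\subseteq U$, put
\[
u(X)=\{\Top(Z)\mid Z\in\Sub(X)\}\cap U,
\qquad
\A_V=\{X\in\A\mid u(X)\subseteq V\}.
\]
Thus $u(X)$ is the finite set of uncertain components that $X$ uses.

\begin{lemma}\label{lem:basic}
In every ISAF $I$:
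\begin{itemize}
\item[(i)] if $Z\in\Sub(X)$, then $u(Z)\subseteq u(X)$ and every defeater of $Z$
      defeats $X$;
\item[(ii)] $\AF(I_V)=\AF(I)\res\A_V$ for all $V\subseteq U$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i) follows from $\Sub(Z)\subseteq\Sub(X)$. For (ii), an argument survives
in $I_V$ iff none of its premises and rules is deleted, that is, iff it lies in
$\A_V$. Let $X,Y\in\A_V$ and $Z\in\Sub(X)$, so that $Z\in\A_V$ by (i). Whether
$Y$ directly defeats $Z$ depends only on the contrariness function, the type and
name of $\Top(Z)$, and the preferences between $Y$ and $Z$. These are the same
in $I_V$ as in $I$.
\end{proof}

In the counterexamples below, the language is propositional, contrariness is
given by negation, and unmentioned components are empty.

\subsection{Uncertain Inference Rules}

Implicative dependencies suffice to express uncertain rules. The dependencies we
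use are those of Theorem~3 of PYG.

\begin{theorem}\label{thm:rul-imp}
$\text{rul-ISAFs}\lex\text{imp-arg-IAFs}$.
\end{theorem}

\begin{proof}
Let $I$ be a rul-ISAF with $\AF(I)=\ang{\A,\D}$. Write
$u(\Gamma)=\bigcup_{X\in\Gamma}u(X)$, and take $\A^F=\A_\varnothing$,
$\A^?=\A\setminus\A^F$ and
\[
\Delta=\{\IMP(\Gamma,X)\mid\varnothing\neq\Gamma\subseteq\A^?,\ X\in\A^?,\
u(X)\subseteq u(\Gamma)\}.
\]
By Lemma~\ref{lem:basic}(ii), it is enough to show that the sets $\A_V$ are
exactly the sets $B$ with $\A^F\subseteq B\subseteq\A$ that satisfy $\Delta$.
Each $\A_V$ is such a set, since $\Gamma\subseteq\A_V$ gives
$u(\Gamma)\subseteq V$. Conversely, given $B$, put $\Gamma=B\cap\A^?$ and
$V=u(B)=u(\Gamma)$. Then $B\subseteq\A_V$. If $X\in\A_V\setminus\A^F$, then
$\varnothing\neq u(X)\subseteq u(\Gamma)$, so $\Gamma\neq\varnothing$ and
$\IMP(\Gamma,X)\in\Delta$. Hence $X\in B$, and $B=\A_V$.
\end{proof}

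The converse fails, on the witness proposed in Theorem~4 of PYG.

\begin{theorem}\label{thm:imp-rul}
$\text{imp-arg-IAFs}\not\lex\text{rul-ISAFs}$.
\end{theorem}

\begin{proof}
The domains of the completions of
$\ang{\varnothing,\{a,b,c\},\varnothing,\{\IMP(\{a,b\},c)\}}$ are all subsets of
$\{a,b,c\}$ except $\{a,b\}$. Suppose that a rul-ISAF is equivalent to it, and
call its arguments $a,b,c$ accordingly. Domains of completions are closed under
subarguments and every singleton is such a domain, so no argument has a proper
subargument. Since $\varnothing$ is a domain too, every argument uses an
uncertain rule. Hence $a,b,c$ are applications of three distinct uncertain rules
$r_a,r_b,r_c$ with empty bodies. But then $\A_{\{r_a,r_b\}}=\{a,b\}$, a
contradiction.
\end{proof}

\subsection{Uncertain Premises}

Following PYG, we associate with any AF $G=\ang{\A,\D}$ the language
$\Lang_G=\{p_x,\lnot p_x\mid x\in\A\}$, with the contrariness function
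\[
\overline{p_x}=\{\lnot p_x\}\cup\{p_y\mid\ang{y,x}\in\D\},
\qquad
\overline{\lnot p_x}=\{p_x\}.
\]
The negated atoms serve only to supply contradictories. The property we use is
\begin{equation}\label{eq:lang}
p_y\in\overline{p_x}\quad\text{iff}\quad\ang{y,x}\in\D.
\end{equation}
The next result combines Theorems~5 and~6 of PYG.

\begin{theorem}\label{thm:arg-prem}
$\text{arg-IAFs}\prec\text{prem-ISAFs}$.
\end{theorem}

\begin{proof}
Given an arg-IAF $\ang{\A^F,\A^?,\D,\varnothing}$, let
$G=\ang{\A^F\cup\A^?,\D}$. Over $\Lang_G$, take no rules and no preferences, and
make each $p_x$ an ordinary premise, uncertain iff $x\in\A^?$. By (D2) and
\eqref{eq:lang}, $x\mapsto[p_x]$ is an isomorphism from $G$ onto the associated
AF. By Lemma~\ref{lem:basic}(ii), it matches up the completions.

For strictness, take an uncertain ordinary premise $q$ and the defeasible rule
$\ang{\{q\},t}$. There are two completions, one empty and one with two
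arguments. An equivalent arg-IAF would have two arguments, both uncertain, and
hence four completions.
\end{proof}

\subsection{Comparing Rules and Premises}

In a prem-ISAF we identify each uncertain premise $\varphi$ with the argument
$[\varphi]$. Then $U\subseteq\A$, and
\begin{equation}\label{eq:prem}
u(X)=\Sub(X)\cap U\ \text{ for all }X\in\A,
\qquad
u(Z)=\{Z\}\ \text{ for all }Z\in U.
\end{equation}
This yields both directions of the comparison. We begin with the negative one.

\begin{theorem}\label{thm:count}
$\text{rul-ISAFs}\not\lex\text{prem-ISAFs}$.
\end{theorem}

\begin{proof}
In a prem-ISAF, \eqref{eq:prem} gives $\A_V\cap U=V$, so there are exactly
$2^{|U|}$ completions. The rul-ISAF with uncertain defeasible rules
$\ang{\varnothing,q}$ and $\ang{\{q\},t}$ has exactly three, with zero, one and
two arguments.
\end{proof}

We now come to the central step.

\begin{theorem}\label{thm:main}
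$\text{prem-ISAFs}\lex\text{rul-ISAFs}$. Moreover, the equivalent rul-ISAF can
be chosen so that its completions do not depend on its preference relation.
\end{theorem}

\begin{proof}
Let $I$ be a prem-ISAF with $G=\AF(I)=\ang{\A,\D}$. Define a rul-ISAF $J$ over
$\Lang_G$, with no premises, no strict rules and any preference relation. For
each $X\in\A$, it has one defeasible rule
\[
r_X=\big\langle\{p_Z\mid Z\in u(X)\setminus\{X\}\},\ p_X\big\rangle,
\qquad\text{with name }\nm(r_X)=p_X.
\]
The rule $r_X$ is uncertain iff $X\in U$.

\smallskip\noindent[\textbf{Arguments}]
The only rule with head $p_X$ is $r_X$, and no rule has head $\lnot p_X$. For
$Z\in U$, the body of $r_Z$ is empty by \eqref{eq:prem}, so exactly one argument
$Z^\ast=[\varnothing\Rightarrow p_Z]$ concludes $p_Z$. All bodies consist of
such atoms. Hence, for every $X\in\A$, exactly one argument concludes $p_X$,
namely
\[
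X^\ast=[\{Z^\ast\mid Z\in u(X)\setminus\{X\}\}\Rightarrow p_X].
\]
So $X\mapsto X^\ast$ is a bijection from $\A$ onto the arguments of $J$, and
\begin{equation}\label{eq:sub}
\Sub(X^\ast)=\{X^\ast\}\cup\{Z^\ast\mid Z\in u(X)\}.
\end{equation}

\noindent[\textbf{Defeats}]
For any $Z\in\A$, the atom $p_Z$ is both the conclusion of $Z^\ast$ and the name
of its top rule. The condition $p_Y\in\overline{p_Z}$ is therefore equivalent to
(D1) for $Y^\ast$ and $Z^\ast$, and it is implied by (D2). By \eqref{eq:lang},
$Y^\ast$ directly defeats $Z^\ast$ iff $\ang{Y,Z}\in\D$, whatever the
preferences of $J$. By \eqref{eq:sub}, $Y^\ast$ defeats $X^\ast$ iff
$\ang{Y,Z}\in\D$ for some $Z\in\{X\}\cup u(X)$. Every such $Z$ is a subargument
of $X$, so by Lemma~\ref{lem:basic}(i) this holds iff $\ang{Y,X}\in\D$. Thus
$X\mapsto X^\ast$ is an isomorphism from $\AF(I)$ onto $\AF(J)$.

\smallskip\noindent[\textbf{Completions}]
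By \eqref{eq:prem} and \eqref{eq:sub}, the uncertain rules used by $X^\ast$ are
the $r_Z$ with $Z\in u(X)$. For $V\subseteq U$, put $V'=\{r_Z\mid Z\in V\}$.
Then $X$ is an argument of $I_V$ iff $X^\ast$ is an argument of $J_{V'}$. By
Lemma~\ref{lem:basic}(ii), the isomorphism maps $\AF(I_V)$ onto $\AF(J_{V'})$.
Every set of uncertain rules of $J$ has the form $V'$, so $I$ and $J$ are
equivalent.
\end{proof}

\begin{example}
Let $I$ have an uncertain ordinary premise $q$, a certain axiom $\lnot s$, and
the defeasible rules $\ang{\varnothing,q}$, named $s$, and $\ang{\{q\},t}$. Its
arguments are
\[
a=[q],\quad b=[\varnothing\Rightarrow q],\quad c=[\{a\}\Rightarrow t],\quad
d=[\{b\}\Rightarrow t],\quad e=[\lnot s].
\]
The only defeats go from $e$ to $b$ and $d$. Replacing the premise $q$ by the
rule $\ang{\varnothing,q}$ would merge $a$ with $b$ and $c$ with $d$. Our
framework $J$ has the uncertain rule $\ang{\varnothing,p_a}$ and the certain
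rules $\ang{\varnothing,p_b}$, $\ang{\{p_a\},p_c}$, $\ang{\varnothing,p_d}$,
$\ang{\varnothing,p_e}$, with $p_e\in\overline{p_b}\cap\overline{p_d}$. In both
frameworks, the two completions correspond to $\{b,d,e\}$ and $\{a,b,c,d,e\}$.
\end{example}

Preferences over arguments are often required to come from priorities on rules
and premises, through the last-link or the weakest-link principle
\citep{modgil2013}. In the remark after their Theorem~10, PYG note that their
construction works for neither principle. Ours is unaffected by such
requirements.

\begin{corollary}\label{cor:lift}
Suppose that for every choice of $\ang{\Lang,\overline{\,\cdot\,},\R,\nm,\K}$ a
non-empty set of permitted preference relations is specified, for instance the
last-link orderings or the weakest-link orderings. Then
$\text{prem-ISAFs}\prec\text{rul-ISAFs}$ holds when both classes are restricted
to permitted preferences.
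\end{corollary}

\begin{proof}
Give the framework $J$ of Theorem~\ref{thm:main} any permitted preference
relation. Do the same for the witness of Theorem~\ref{thm:count}, which still
has three completions.
\end{proof}

\begin{remark}[On the size of the translation]\label{rem:size}
The framework $J$ has as many rules as $I$ has arguments. It is thus infinite
whenever $I$ generates infinitely many arguments, even if $I$ has finitely many
rules and premises. The translations of PYG keep finite rule sets finite. This
difference does not affect \eqref{eq:chain}, since the definitions allow
infinite languages and rule sets.
\end{remark}

\subsection{Summary of Results}

Fact~\ref{fact:dep} and Theorems~\ref{thm:rul-imp}--\ref{thm:main} establish
every link of the hierarchy, as shown in Figure~\ref{fig:summary}.

\begin{theorem}[\citealp{pyg2026}]\label{thm:chain}
\[
\text{arg-IAFs}\prec\text{prem-ISAFs}\prec\text{rul-ISAFs}\prec
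\text{imp-arg-IAFs}\prec\text{dep-arg-IAFs}.
\]
\end{theorem}

The comparisons between non-adjacent classes, which PYG prove separately in
their Theorems~1, 2, 7 and~8, follow by transitivity.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,thick,node distance=1.35cm,
  box/.style={draw,rounded corners=6pt,inner sep=6pt,minimum height=1cm,
              align=center,font=\sffamily\small},
  lab/.style={above,font=\footnotesize}]
\node[box] (arg) {arg-IAFs};
\node[box,right=of arg] (prem) {prem-ISAFs};
\node[box,right=of prem] (rul) {rul-ISAFs};
\node[box,right=of rul] (imp) {imp-arg-\\IAFs};
\node[box,right=of imp] (dep) {dep-arg-\\IAFs};
\draw (arg) -- node[lab] {Th.~\ref{thm:arg-prem}} (prem);
\draw (prem) -- node[lab] {Th.~\ref{thm:count}, \ref{thm:main}} (rul);
\draw (rul) -- node[lab] {Th.~\ref{thm:rul-imp}, \ref{thm:imp-rul}} (imp);
\draw (imp) -- node[lab] {Fact~\ref{fact:dep}} (dep);
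\end{tikzpicture}
\caption{The hierarchy. Each arrow points to a strictly more expressive class.}
\label{fig:summary}
\end{figure}

%======================================================================
\section{Conclusions and Research Perspectives}\label{sec:conclusion}
%======================================================================

The comparison between uncertain premises and uncertain rules comes down to one
fact: a premise is itself an argument. For this reason a framework with $n$
uncertain premises has exactly $2^n$ completions, which separates the two
classes. For the same reason each uncertain premise can be replaced by a rule
with an empty body without changing the number of arguments, once every argument
has an atom of its own. The rest of the hierarchy follows from
Lemma~\ref{lem:basic} by short direct arguments.

Two directions remain. One concerns succinctness (Remark~\ref{rem:size}): we do
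not know whether uncertain rules can simulate uncertain premises with only
polynomial growth under the last-link or weakest-link principle. The other
concerns assumption-based and deductive argumentation, for which PYG obtain
partial analogues of the hierarchy. We have not treated these formalisms. Our
translation uses the freedom of \aspic{} to give a formula an arbitrary set of
contraries, so it does not carry over to them as it stands.

\end{document}
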